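\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\C}{\mathscr{C}}
\newcommand{\ST}{\mathscr{H}^{\mathrm{ST}}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Low-Degree Hardness of Low-Rank Tensor Recovery\\ under Restricted Isometry below the First-Mode Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much restricted isometry is needed before a tensor of low multilinear rank $\br$ can be recovered efficiently. For $n\times\cdots\times n$ tensors of fixed order $d\ge3$, isometry on all tensors of first-mode rank $O(r_1)$ is enough, but it takes $r_1n^{d-1}$ measurements. We prove that, in the low-degree polynomial model and for a range of polynomially growing ranks, the exponent of this count is optimal. Let $r_1=n^{\alpha}$ and $r_2=\dots=r_d=n^{1-\beta}$ with $0<\beta<\min\{\alpha/8,(1-\alpha)/3\}$. We construct random operators that are $(1\pm n^{-c})$-isometries at every multilinear rank $\bR\ge\br$ with $R_1\cdots R_d\le r_1n^{d-1-\varepsilon}$. For them, no polynomial of degree $n^{c}$ separates exact measurements of a rank-$\br$ tensor from data that no such tensor fits. For equal ranks $r=n^\alpha$, the same holds up to $r^2n^{d-2-\varepsilon}$ when $\alpha>d/(2d-2)$, and up to $n^{d-2/\alpha}$ when $d\ge2+4/\alpha^2$. The bounds are unconditional for polynomials. Their extension to all polynomial-time algorithms is conjectural.
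\end{abstract}

\noindent\textbf{Key words.} low-rank tensor recovery, tensor restricted isometry property, iterative hard thresholding, low-degree polynomials

\medskip
\noindent\textbf{AMS subject classifications.} 15A69, 68Q17, 94A12

\section{Introduction}
Multiway data in imaging, signal processing and statistics are often modeled by tensors of low multilinear rank \cite{KB}. This paper concerns the recovery of such a tensor from linear measurements. Given a linear operator $\A:\mathbb{R}^{n\times\cdots\times n}\to\mathbb{R}^m$ on tensors of order $d\ge3$ and data $\by=\A(\T{T})$, the task is to solve
\begin{equation}\label{eq:problem}
\min_{\T{X}}\ \tfrac12\|\A(\T{X})-\by\|_2^2\qquad\text{s.t.}\quad \operatorname{rank}_T(\T{X})\le\br=(r_1,\dots,r_d).
\end{equation}

The usual hypothesis on $\A$ is the tensor restricted isometry property (TRIP) \cite{RSS}: $\A$ nearly preserves the norm of every tensor of multilinear rank at most $\bR$. It is deterministic, and it can be verified for Fourier-type and modewise operators as well as Gaussian ones \cite{RSS,INPR,ZhouZhang}. Its price is the \emph{volume} $\vol(\bR)=R_1\cdots R_d$. An operator with this property is injective on a coordinate block of that size, so $m\ge\vol(\bR)$.

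For matrices, isometry at a constant multiple of the true rank gives efficient recovery \cite{JMD}. Rauhut, Schneider and Stojanac \cite{RSS} sought the analogue for tensor iterative hard thresholding. They obtained it under an extra condition on the iterates and left open whether that condition can be removed. Zhang, Zhu and Zhang \cite{ZZZ} proved convergence of their single-mode quasi Riemannian gradient descent (SM-QRGD) with no such condition, by assuming TRIP at rank $(3r_1,n,\dots,n)$. This \emph{first-mode} assumption has volume of order $r_1n^{d-1}$. Gaussian operators allow much less: well-conditioned tensors with all ranks equal to $r$ can be recovered from about $rn^{d/2}+r^d$ measurements, and there is low-degree evidence that the exponent $d/2$ is necessary \cite{LZ}. It is natural to expect that a better argument would lower the entries $n$ in $(3r_1,n,\dots,n)$ and bring a TRIP guarantee down to the Gaussian count.

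In this work, we show that this expectation fails in the low-degree polynomial model, a standard test of average-case hardness \cite{KWB}. For fixed $d$, we prove the following.
\begin{itemize}
\item When $r_1=n^\alpha$ and the other ranks are $n^{1-\beta}$, with $0<\beta<\min\{\alpha/8,(1-\alpha)/3\}$, recovery stays low-degree hard even if $\A$ satisfies TRIP at \emph{every} rank $\bR\ge\br$ of volume at most $r_1n^{d-1-\varepsilon}$ (Theorem \ref{thm:sharp}). The first-mode count of \cite{ZZZ} thus has the optimal exponent, although the tensor has polynomially fewer parameters.
\item When all ranks equal $r=n^\alpha$, with $0<\alpha<1$, recovery stays low-degree hard up to volume $r^2n^{d-2-\varepsilon}$ if $\alpha>d/(2d-2)$, and up to volume $n^{d-2/\alpha}$ if $d\ge2+4/\alpha^2$ (Theorem \ref{thm:equal}). For small $\alpha$ and large $d$, this is nearly the square of the Gaussian count.
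\end{itemize}
The measurements are exact and the isometry constant is polynomially small. For comparison, Theorem \ref{thm:upper} gives an elementary recovery guarantee at volume $O(r_1n^{d-1})$, which for equal ranks needs no mode of $\bR$ to be full.

Two ingredients of the construction have precedents. The hidden combinatorial structures are variants of planted dense subhypergraphs \cite{CDM}, and one of them resembles robust subspace recovery \cite{HM}. Excluding small dense subgraphs in a low-degree calculation follows Dhawan, Mao and Wein \cite{DMW}. Hiding a sparse vector in the kernel of a Gaussian matrix is the negatively spiked Wishart model of \cite{BKW,DKWB}. The new step is to combine them into an operator that is nearly isometric on tensors with \emph{arbitrary} factor subspaces, at ranks polynomially larger than that of its exact solution.

\medskip
\noindent\textbf{Organizations.} Section \ref{sec:prelim} fixes notation and defines low-degree hardness. Section \ref{sec:main} contains the construction and the main results. Section \ref{sec:concl} lists what remains open, and Section \ref{sec:proofs} contains the proofs.

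\section{Preliminary}\label{sec:prelim}
\subsection{Notations and Tensor Operations}
The order $d\ge3$ and all exponents are fixed, and $n\to\infty$. Implicit constants may depend on these fixed quantities. We write $x\asymp y$ if $x/y$ is bounded above and below.
\begin{itemize}
\item \emph{Multilinear rank.} The mode-$j$ matricization of $\T{X}$ is $\mathscr{M}_j(\T{X})$, and $\operatorname{rank}_T(\T{X})$ lists the ranks of these $d$ matrices. Ranks are compared entrywise and capped at $n$.
\item \emph{Projections.} For orthogonal projectors $\mathbf{P}_1,\dots,\mathbf{P}_d$ on $\mathbb{R}^n$, the map $\Pi=\mathbf{P}_1\otimes\cdots\otimes\mathbf{P}_d$ sends $\T{X}$ to $\T{X}\times_1\mathbf{P}_1\cdots\times_d\mathbf{P}_d$. A tensor has rank at most $\bR$ exactly when it is fixed by such a map with $\operatorname{rank}\mathbf{P}_j\le R_j$.
\item \emph{Isometry constant.} $\delta_{\bR}$ is the least $\delta$ such that $\big|\|\A(\T{X})\|_2^2-\|\T{X}\|_F^2\big|\le\delta\|\T{X}\|_F^2$ whenever $\operatorname{rank}_T(\T{X})\le\bR$.
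\end{itemize}

\subsection{Related Algorithms and the Low-Degree Model}
The sequentially truncated HOSVD $\ST_{\bR}$ \cite{VVM} visits the modes in order. In mode $j$ it projects the current tensor onto the $R_j$ leading left singular vectors of its mode-$j$ matricization. Its error is at most $\sqrt d$ times that of a best rank-$\bR$ approximation. It is the thresholding step in \cite{GF,ZZZ}.

To state lower bounds, we turn recovery into a testing problem. Given $\br$ and a volume $V$, call $\bR$ \emph{admissible} if $\bR\ge\br$ and $\vol(\bR)\le V$. Call a tensor admissible if its rank is at most some admissible $\bR$.

\begin{definition}[Low-degree hardness]\label{def:hard}
The pair $(\br,V)$ is \emph{low-degree hard} if there are $c_0>0$ and, for all large $n$, two laws $\mathbb{P}$ (planted) and $\mathbb{Q}$ (null) on operators $\A$ with polynomially many rows, such that the following hold with $\by=(1,0,\dots,0)$.
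\begin{itemize}
\item[(a)] Under both laws, with probability $1-o(1)$, $\delta_{\bR}\le n^{-c_0}$ for all admissible $\bR$.
\item[(b)] Under $\mathbb{P}$, there is a tensor $\T{T}$ with $\operatorname{rank}_T(\T{T})\le\br$, $1\le\|\T{T}\|_F\le2$ and $\A(\T{T})=\by$. Under $\mathbb{Q}$, with probability $1-o(1)$, every admissible $\T{X}$ has $\|\A(\T{X})-\by\|_2\ge0.9$.
\item[(c)] Uniformly over polynomials $f$ of degree at most $n^{c_0}$ in the entries of $\A$,
\[
|\E_{\mathbb{P}}f-\E_{\mathbb{Q}}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb{Q}}f}.
\]
\end{itemize}
\end{definition}

In our theorems $2\br$ is admissible. Suppose an algorithm returns a rank-$\br$ tensor with relative error at most $1/4$ whenever (a) holds and an exact solution exists. Its residual is then at most $1/2+o(1)$ under $\mathbb{P}$ and at least $0.9$ under $\mathbb{Q}$, so it tells the two laws apart. Property (c) says that polynomials of degree $n^{c_0}$ cannot do so. Such a bound is commonly taken as evidence against all efficient algorithms \cite{KWB}. That inference is a heuristic with known exceptions \cite{BHJK,ZSWB}, and none of our proofs uses it.

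\section{Construction and Main Results}\label{sec:main}
\subsection{The Hard Operators}\label{sec:constr}
A \emph{slot model} has a finite set of slots, which own fixed, pairwise disjoint, nonempty subsets of $[n]^d$. Each slot $a$ carries a random datum $x_a$. The datum determines a nonnegative tensor $p_a$ supported on the subset owned by $a$. Either $p_a=0$, or its entries sum to one and we call $a$ \emph{active}.

Under the null law the data are independent, and we set $\Lambda=\emptyset$. Under the planted law we first draw a hidden variable, which includes a set $\Lambda$ of $\ell$ slots. Given it, the data are independent and the slots outside $\Lambda$ keep their null law. A slot $a\in\Lambda$ is always active, and $x_a$ has a density $\varphi_a$ with respect to its null law.

We use two models. In both, a \emph{cloud} is one of a number of disjoint groups of coordinates of equal size in one mode. Leftover coordinates are unused.
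\begin{itemize}
\item \emph{List model.} Mode 1 has $J$ clouds of size $M_1=\lfloor n/J\rfloor$, one for each slot. Every other mode has $N$ clouds of size $M=\lfloor n/N\rfloor$. Slot $a$ owns the indices whose first coordinate lies in cloud $a$. Its datum is a list of $k$ independent uniform elements of $[N]$. The tensor $p_a$ is the law of the following random index: take a uniform coordinate of cloud $a$ in mode 1, and independently in every other mode take a uniform entry of the list and a uniform coordinate of that cloud. The hidden variable consists of a uniform $K$-subset $S\subset[N]$ and an independent uniform $\ell$-subset $\Lambda$. Slots in $\Lambda$ draw their lists uniformly from $S$.
\item \emph{Hypergraph model.} Every mode has $N$ clouds of size $M=\lfloor n/N\rfloor$. A slot is a $d$-tuple of clouds and owns their product. It is active with probability $p=J/N^d$, and then $p_a$ is uniform on that product. The hidden variable consists of independent uniform $K$-subsets $S_1,\dots,S_d\subset[N]$ and a uniform $\ell$-subset $\Lambda\subset S_1\times\cdots\times S_d$, conditioned on a likely event specified in Section \ref{sec:proofequal}.
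\end{itemize}

A slot model is turned into an operator as follows. Let $\T{S}$ be a tensor of independent uniform signs, and let $\T{Y}_a$ be the entrywise product of $\T{S}$ and $\sqrt{p_a}$. The active $\T{Y}_a$ are orthonormal. Put $\C(\T{X})=(\ip{\T{X},\T{Y}_a})_a$.

Fix a small $\eta>0$ and let $s=\lceil\ell/\eta^2\rceil$. Under the null law set $\zeta=0$. Under the planted law, draw independent uniform numbers in $[1,1+\eta]$ on $\Lambda$, put zeros elsewhere, and normalize to get a unit vector $\zeta$. Let $\mathbf{G}$ have $s$ rows, one column per slot, and independent $\mathcal{N}(0,1/s)$ entries. With $\mathbf{B}=\mathbf{G}(\mathbf{I}-\zeta\zeta^T)$, define
\begin{equation}\label{equ:operator}
\A(\T{X})=\Big(\ell^{-1/2}\ip{\mathbf{1},\C(\T{X})},\ \ \mathbf{B}\,\C(\T{X}),\ \ \T{X}-\C^*\C(\T{X})\Big).
\end{equation}

The planted solution is a multiple of $\C^*(\zeta)$. The second and third components of \eqref{equ:operator} annihilate it, and the first measures it. The random signs prevent any choice of factor subspaces from capturing much more of the other slots than coordinate subspaces do. As a result, an admissible tensor has a nearly sparse coefficient vector, on which $\mathbf{B}$ preserves everything except the component along $\zeta$. The first row restores that component. The continuous amplitudes in $\zeta$ play no role in the proofs. They avoid an exact integer relation among the columns of $\mathbf{B}$, which lattice reduction could exploit \cite{ZSWB}.

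\subsection{Lower Bounds}
\begin{theorem}[The first-mode count is optimal]\label{thm:sharp}
Let $d\ge3$, $0<\alpha<1$ and $0<\varepsilon<\beta<\min\{\alpha/8,(1-\alpha)/3\}$. Put $r_1=\lceil n^\alpha\rceil$ and $r_2=\dots=r_d=\lceil n^{1-\beta}\rceil$. Then $(\br,\ r_1n^{d-1-\varepsilon})$ is low-degree hard.
\end{theorem}

\begin{theorem}[Equal ranks]\label{thm:equal}
Let $d\ge3$, $0<\alpha<1$ and $\br=(r,\dots,r)$ with $r=\lceil n^\alpha\rceil$. Suppose that $2<\tau<d$ and
\begin{equation}\label{equ:tau}
\frac{\alpha-1/\tau}{1-\alpha}>\max\Big\{\frac1{d-2},\ \frac{\tau-1}{d}\Big\}.
\end{equation}
Then $(\br,\ n^d(r/n)^\tau)$ is low-degree hard. In particular, the following volumes are low-degree hard:
\begin{itemize}
\item[(i)] $r^2n^{d-2-\varepsilon}$ for every small $\varepsilon>0$, if $\alpha>d/(2d-2)$;
\item[(ii)] $n^{d-2/\alpha}$, if $d\ge2+4/\alpha^2$.
\end{itemize}
\end{theorem}

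Up to the low-degree heuristic, an efficient recovery guarantee whose only hypothesis on $\A$ is $\delta_{\bR}\le\delta$, for a constant $\delta$, must therefore use more measurements than these volumes. To do better, an analysis has to use something else, such as the distribution of the rows or the behavior of $\A$ on a balanced matricization \cite{MHWG}.

\begin{remark}
The hard operators can be made compressive. Multiply $\A$ and $\by$ by an independent Gaussian matrix with $O(\delta^{-2}(V+n^2\log n))$ rows. For fixed factor subspaces, the vectors $\A(\T{X})-t\by$ fill a subspace of dimension at most $V+1$. A union bound over a polynomially fine net of factor subspaces then preserves (a) and (b), up to distortion $O(\delta)$. Property (c) survives by conditioning on the Gaussian matrix.
\end{remark}

\subsection{Recovery Guarantee and Comparison}
Consider the following iteration, started at $\T{X}^0=0$:
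\begin{equation}\label{equ:alg}
\T{X}^{k+1}=\ST_{\br}\Big(\T{X}^k+\ST_{\bR}\big(\A^*(\by-\A(\T{X}^k))\big)\Big).
\end{equation}
It has the head-and-tail form of \cite{HIS}. Define
\[
\chi(\bR)=\sum_{j:\,R_j<n}\Big(\frac{r_j\,n^{d-j}}{R_jR_{j+1}\cdots R_d}\Big)^{1/2}.
\]

\begin{theorem}[Recovery guarantee]\label{thm:upper}
Let $\bR\ge4\br$, and suppose that $\chi(\bR)$ and $\delta_{2\bR}$ are at most $1/(10(1+\sqrt d))$. If $\operatorname{rank}_T(\T{T})\le\br$ and $\by=\A(\T{T})+\mathbf{e}$, then
\[
\|\T{X}^k-\T{T}\|_F\le2^{-k}\|\T{T}\|_F+5(1+\sqrt d)\|\mathbf{e}\|_2 .
\]
\end{theorem}

The choice $\bR=(O(r_1),n,\dots,n)$ is the first-mode assumption, under which recovery also follows from the matrix theory \cite{JMD}. For equal ranks one may instead take all $R_j=O((rn^{d-1})^{1/d})$. Both choices have volume $O(r_1n^{d-1})$. Table \ref{tab} compares the bounds.

\begin{table}[h]
\centering
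\begin{tabular}{lccc}
\hline\hline
Ranks & Parameters & Low-degree hard & Sufficient\\
\hline
Theorem \ref{thm:sharp} & $r_1n^{(d-1)(1-\beta)}$ & $r_1n^{d-1-\varepsilon}$ & $r_1n^{d-1}$\\
$r=n^\alpha$, $\alpha>d/(2d-2)$ & $r^d$ & $r^2n^{d-2-\varepsilon}$ & $rn^{d-1}$\\
$r=n^\alpha$, $d\ge2+4/\alpha^2$ & $r^d$ & $n^{d-2/\alpha}$ & $rn^{d-1}$\\
\hline
\end{tabular}
\caption{The order of the number of parameters, and of the TRIP volumes that are low-degree hard or sufficient for recovery.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:concl}
In the low-degree model, restricted isometry alone does not explain why Gaussian tensor recovery succeeds with so few measurements. In the rank range of Theorem \ref{thm:sharp}, no choice of isometry rank improves the exponent of the first-mode count.

Three questions remain open. For equal ranks, our bounds leave a gap, which is a factor of about $n/r$ in case (i). Our lower bounds need polynomially growing ranks and do not cover bounded rank. Finally, we do not have a reduction from a standard hardness assumption to the exact recovery problem.

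\section{Appendix}\label{sec:proofs}
\subsection{Useful Lemmas}
We use two concentration inequalities, in which $c'$ and $C$ are absolute constants. If $\theta$ is a vector of independent uniform signs and $\mathbf{M}$ is a fixed matrix, then \cite[Theorem 2.1]{RV}
\begin{equation}\label{equ:RV}
\Pr\big(\|\mathbf{M}\theta\|_2>\|\mathbf{M}\|_F+t\big)\le2\exp(-c't^2/\|\mathbf{M}\|_2^2).
\end{equation}
If $W$ is a subset of the unit ball with Gaussian width $w(W)=\E\sup_{v\in W}\ip{g,v}$, and $\mathbf{G}$ has $s$ rows of independent $\mathcal{N}(0,1/s)$ entries, then with probability at least $1-e^{-t^2}$ \cite{LMPV}
\begin{equation}\label{equ:LMPV}
\sup_{v\in W}\big|\|\mathbf{G}v\|_2-\|v\|_2\big|\le C(w(W)+t)/\sqrt s .
\end{equation}

The proofs reduce to four conditions on a slot model, involving a constant $c>0$ and numbers $J$ and $\sigma$. Each condition stays true when $c$ is decreased.
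\begin{itemize}
\item[(S1)] Under the planted law, all $p_a$ with $a\in\Lambda$ are supported in one coordinate block with sides at most $r_1,\dots,r_d$.
\item[(S2)] Under both laws, with probability $1-o(1)$, at most $2J$ slots outside $\Lambda$ are active, and
\[
\sum_{a\notin\Lambda}\ip{p_a,\ f_1\otimes\cdots\otimes f_d}\le n^{-c}\ell
\]
for all admissible $\bR$ and all $f_j\in[0,1]^n$ whose entries sum to at most $R_j$.
\item[(S3)] We have $\ell\ge n^c$, every entry of every $p_a$ is at most $\sigma^2$, and $\sigma^2(n^2+J)\le n^{-c}\ell$.
\item[(S4)] Take two independent copies of the hidden variable, the second marked by primes. There is $u\ge1$, possibly depending on both, with $|\operatorname{Cov}_{\mathbb{Q}}(\varphi_a,\varphi_a')|\le u$ for all $a\in\Lambda\cap\Lambda'$, and
\[
\E\sum_{E\subset\Lambda\cap\Lambda',\ 1\le|E|\le2n^c}(3u)^{|E|}=o(1).
\]
\end{itemize}
In the next three lemmas we assume (S1)--(S4) and use \eqref{equ:operator} with $\eta=n^{-c/4}$.

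\begin{lemma}\label{lem:l1}
Under both laws, with probability $1-o(1)$, every admissible $\T{X}$ satisfies
\[
\sum_{a\notin\Lambda}|\ip{\T{X},\T{Y}_a}|\le\eta\sqrt\ell\,\|\T{X}\|_F .
\]
\end{lemma}
\begin{proof}
Condition on the hidden variable and on data for which (S2) holds. For signs $\epsilon_a$ on the active slots outside $\Lambda$, put $\T{Z}_\epsilon=\sum_a\epsilon_a\T{Y}_a$. Fix $\Pi=\mathbf{P}_1\otimes\cdots\otimes\mathbf{P}_d$ with $\operatorname{rank}\mathbf{P}_j\le R_j$ for an admissible $\bR$.

Then $\Pi\T{Z}_\epsilon=\mathbf{M}\operatorname{vec}(\T{S})$, where $\mathbf{M}$ is $\Pi$ times the diagonal matrix with entries $\epsilon_a\sqrt{p_a(i)}$. Thus $\|\mathbf{M}\|_2\le\sigma$. Writing $f_j$ for the diagonal of $\mathbf{P}_j$, we also have
\[
\|\mathbf{M}\|_F^2=\sum_{a\notin\Lambda}\ip{p_a,\ f_1\otimes\cdots\otimes f_d}\le n^{-c}\ell .
\]

The orthogonal projectors on $\mathbb{R}^n$ have an $n^{-d}$-net in the spectral norm, made of projectors, with $\exp(O(n^2\log n))$ elements. Projectors at distance less than one have equal rank. There are at most $4^J$ sign patterns. Apply \eqref{equ:RV} with $t$ a large multiple of $\sigma\sqrt{(n^2+J)\log n}$, and take a union bound over sign patterns and $d$-tuples of net points. Replacing each $\mathbf{P}_j$ by a net point changes $\|\Pi\T{Z}_\epsilon\|_F$ by at most $dn^{-d}\|\T{Z}_\epsilon\|_F\le1$, since $\|\T{Z}_\epsilon\|_F^2\le n^d$. By (S3), with probability $1-o(1)$ we get, for all such $\Pi$ and all $\epsilon$,
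\[
\|\Pi\T{Z}_\epsilon\|_F=O\big(\sqrt{n^{-c}\ell\log n}\big)\le\eta\sqrt\ell .
\]
Given an admissible $\T{X}$, choose $\Pi$ with $\Pi\T{X}=\T{X}$, and let $\epsilon_a$ be the sign of $\ip{\T{X},\T{Y}_a}$. The sum in the statement is then $\ip{\T{X},\Pi\T{Z}_\epsilon}$.
\end{proof}

\begin{lemma}\label{lem:trip}
Properties (a) and (b) of Definition \ref{def:hard} hold with $c_0=c/5$.
\end{lemma}
\begin{proof}
Under the planted law, the nonzero entries of $\zeta$ lie between $\ell^{-1/2}/(1+\eta)$ and $\ell^{-1/2}(1+\eta)$. Hence $\|\zeta-\ell^{-1/2}\mathbf{1}_\Lambda\|_2\le\eta$. This inequality is trivial under the null law.

Let $\T{X}$ be admissible with unit norm, and put $v=\C(\T{X})$. Since $\C^*\C$ is an orthogonal projector,
\begin{equation}\label{equ:defect}
\|\A(\T{X})\|_2^2-1=\ell^{-1}\ip{\mathbf{1},v}^2+\|\mathbf{B}v\|_2^2-\|v\|_2^2 .
\end{equation}
By Lemma \ref{lem:l1}, $v$ lies in $W=\{v:\|v\|_2\le1,\ \|v_{\Lambda^c}\|_1\le\eta\sqrt\ell\}$. There are at most $n^d$ slots, so
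\[
w(W)\le\sqrt\ell+\eta\sqrt{2\ell\log(2n^d)}\le2\sqrt\ell .
\]
The orthogonal projector $\mathbf{I}-\zeta\zeta^T$ does not increase Gaussian width and is independent of $\mathbf{G}$. Apply \eqref{equ:LMPV} to the image of $W$, with $t=\sqrt\ell$. With probability $1-o(1)$, uniformly on $W$,
\[
\|\mathbf{B}v\|_2^2=\|v\|_2^2-\ip{\zeta,v}^2+O(\eta).
\]
Also $|\ell^{-1/2}\ip{\mathbf{1},v}-\ip{\zeta,v}|\le2\eta$ on $W$. So \eqref{equ:defect} is $O(\eta)$, which proves (a).

Under $\mathbb{P}$, let $\gamma=\ell^{-1/2}\ip{\mathbf{1},\zeta}\in[1/2,1]$ and $\T{T}=\C^*(\zeta)/\gamma$. Then $\C(\T{T})=\zeta/\gamma$ and $\mathbf{B}\zeta=0$, so $\A(\T{T})=\by$. The norm of $\T{T}$ is $1/\gamma$, and its rank is at most $\br$ by (S1).

Under $\mathbb{Q}$, Lemma \ref{lem:l1} gives $|\ip{\A(\T{X}),\by}|\le\eta\|\T{X}\|_F$ for every admissible $\T{X}$. Together with (a), this yields
\[
\|\A(\T{X})-\by\|_2^2\ge\tfrac12\|\T{X}\|_F^2-2\eta\|\T{X}\|_F+1\ge1-2\eta^2 .\qedhere
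\]
\end{proof}

\begin{lemma}\label{lem:ld}
Property (c) of Definition \ref{def:hard} holds for degree $D=\lfloor n^{c/4}\rfloor$.
\end{lemma}
\begin{proof}
The signs $\T{S}$ have the same law under $\mathbb{P}$ and $\mathbb{Q}$ and are independent of everything else. Since $\E\sqrt{\operatorname{Var}_{\mathbb{Q}}(f\mid\T{S})}\le\sqrt{\operatorname{Var}_{\mathbb{Q}}f}$, it suffices to prove a bound for fixed $\T{S}$ that does not depend on $\T{S}$.

The slots own disjoint sets of indices. So each entry of $\A$ is a function of at most one datum $x_a$, possibly multiplied by one entry of $\mathbf{B}$. A polynomial of degree $D$ is therefore a sum of terms that involve at most $D$ data and have degree at most $D$ in $\mathbf{B}$.

For each slot, choose an orthonormal basis of functions of $x_a$ under the null law that contains the constant $1$. For $\sqrt s\,\mathbf{B}$, use the normalized Hermite polynomials. Let $h$ range over the products of these functions that are nonconstant in at most $D$ data and have Hermite degree at most $D$. By Cauchy--Schwarz, it suffices to show that
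\[
\Sigma:=\sum_h(\E_{\mathbb{P}}h)^2\le1+o(1),
\]
because the constant function contributes exactly $1$.

Given the hidden variable and $\zeta$, the data and $\mathbf{B}$ are independent. Write each square as an expectation over two independent copies and apply Parseval's identity in each slot. This gives
\begin{equation}\label{equ:kernel}
\Sigma=\E\Bigg[\Bigg(\sum_{\substack{E\subset\Lambda\cap\Lambda'\\|E|\le D}}\ \prod_{a\in E}\operatorname{Cov}_{\mathbb{Q}}(\varphi_a,\varphi_a')\Bigg)\Bigg(\sum_{j\le D/2}b_j\ip{\zeta,\zeta'}^{2j}\Bigg)\Bigg],
\qquad \sum_{j\ge0}b_jx^{2j}=(1-x^2)^{-s/2}.
\end{equation}
The second factor is the Wishart calculation of \cite{BKW}, which we recall. A row $g$ of $\sqrt s\,\mathbf{B}$ satisfies $\E e^{\ip{t,g}-\|t\|_2^2/2}=e^{-\ip{t,\zeta}^2/2}$. Hence its Hermite coefficients of odd degree vanish, and those of degree $2j$ for $\zeta$ and $\zeta'$ have inner product $\binom{2j}{j}4^{-j}\ip{\zeta,\zeta'}^{2j}$. These are the terms of $(1-x^2)^{-1/2}$ at $x=\ip{\zeta,\zeta'}$. The series of the $s$ independent rows multiply.

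For $j\le D/2\le s/2$ we have $b_j\le s^j/j!\le(sD)^j/(2j)!$. Moreover $0\le\ip{\zeta,\zeta'}\le4|\Lambda\cap\Lambda'|/\ell$. Put $\lambda=4\sqrt{sD}/\ell$, which is $O(n^{-c/8})$ by (S3). The second factor in \eqref{equ:kernel} is nonnegative and at most
\[
\sum_{i\le D}\frac1{i!}\Big(\sum_{a\in\Lambda\cap\Lambda'}\lambda\Big)^i
\le\sum_{\substack{E'\subset\Lambda\cap\Lambda'\\|E'|\le D}}(e^\lambda-1)^{|E'|}
\le\sum_{\substack{E'\subset\Lambda\cap\Lambda'\\|E'|\le D}}1 .
\]
Here we expanded the powers and grouped the terms by the set of slots that occur. The first factor is at most $\sum_Eu^{|E|}$ in absolute value. A set of size $t$ can be written as $E\cup E'$ in $3^t$ ways. Thus $\Sigma-1$ is at most the expectation in (S4).
\end{proof}

It remains to verify (S1)--(S4) in the two models. One observation serves for both. In a mode with $N$ clouds, the sum in (S2) depends on $f_j$ only through its averages over the clouds, linearly and with nonnegative coefficients. These averages lie in $[0,1]$ and sum to at most $R_j/M$. With $\rho_j=R_j/n$, we may therefore replace $f_j$ by the indicator of a set $F_j$ of clouds with
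\begin{equation}\label{equ:sets}
|F_j|\le\lceil R_j/M\rceil\le3\rho_jN .
\end{equation}
The last inequality holds because $\rho_jN\ge1$ in both models.

\subsection{Proof of Theorem \ref{thm:sharp}}
\begin{proof}
Decreasing $\varepsilon$ strengthens the claim, so assume $8\beta+2\varepsilon<\alpha$ and $3\beta+2\varepsilon<1-\alpha$. Use the list model with
\[
k=\lceil n^\beta\rceil,\quad N=\lceil n^{4\beta+\varepsilon}\rceil,\quad K=\lfloor Nn^{-\beta}\rfloor,\quad \ell=\lceil n^{3\beta+2\varepsilon}\rceil,\quad J=\lceil\ell n/r_1\rceil .
\]
Both $J$ and $N$ are $o(n)$.

\emph{(S1) and (S3).} The planted slots use $\ell M_1\le r_1$ coordinates in mode 1 and at most $KM\le n^{1-\beta}$ in each other mode. We may take $\sigma^2=1/(M_1M^2)$, since $d\ge3$. Then
\[
\frac{\sigma^2(n^2+J)}{\ell}\asymp\frac{N^2}{r_1}\asymp n^{8\beta+2\varepsilon-\alpha},
\]
and the exponent is negative.

\emph{(S2).} For $F\subset[N]$, let $c_a(F)$ count the entries of list $a$ that lie in $F$. Put $m_F=\max\{1,k|F|/N\}$ and $L=2+\log J$. Given the hidden variable, the counts for $a\notin\Lambda$ are independent binomials with $\E e^{c_a(F)}\le e^{2m_F}$. Hence
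\[
\E\exp\big((c_a(F)-Lm_F)_+\big)\le1+e^{(2-L)m_F}\le1+1/J .
\]
By Markov's inequality and a union bound over the $2^N$ sets, with probability at least $1-2^Ne^{1-N}$,
\begin{equation}\label{equ:excess}
\sum_{a\notin\Lambda}(c_a(F)-Lm_F)_+\le N\qquad\text{for all }F\subset[N].
\end{equation}

Let $\bR$ be admissible and let $F_2,\dots,F_d$ satisfy \eqref{equ:sets}. For $j\ge2$ we have $\rho_j\ge n^{-\beta}\ge1/k$, so $m_{F_j}/k\le3\rho_j$. Since each fraction $c_a(F_j)/k$ is at most one,
\[
\prod_{j\ge2}\frac{c_a(F_j)}k\le\prod_{j\ge2}3L\rho_j+\frac1k\sum_{j\ge2}\big(c_a(F_j)-Lm_{F_j}\big)_+ .
\]
Let $g_a\in[0,1]$ be the average of $f_1$ over cloud $a$, so that $\sum_ag_a\le R_1/M_1\le2\rho_1J$. Multiply the last display by $g_a$ and sum over $a\notin\Lambda$. By \eqref{equ:excess} and $\rho_1\cdots\rho_d\le r_1n^{-1-\varepsilon}$, the sum in (S2) is at most
\[
2(3L)^{d-1}J\rho_1\cdots\rho_d+dN/k=O(\ell\,n^{-\varepsilon}\log^{d-1}n).
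\]

\emph{(S4).} For $a\in\Lambda$, the density $\varphi_a$ equals $(N/K)^k$ if the list lies in $S$, and zero otherwise. Therefore $\operatorname{Cov}_{\mathbb{Q}}(\varphi_a,\varphi_a')=\omega^k-1$, where $\omega=|S\cap S'|/\mu$ and $\mu=K^2/N\asymp n^{2\beta+\varepsilon}$. Take $u=\max\{1,\omega^k\}$.

The variable $|S\cap S'|$ is hypergeometric with mean $\mu$. Its moment generating function is at most that of the corresponding binomial \cite[Theorem 4]{Hoeffding}. So for $0\le h\le\sqrt\mu$,
\[
\E\omega^h\le\E e^{h(\omega-1)}\le\exp\big(\mu(e^{h/\mu}-1)-h\big)\le e^{h^2/\mu}\le e .
\]
If $c\le\varepsilon/4$, this gives $\E u^t\le4$ for all $t\le2n^c$. The sets $\Lambda,\Lambda'$ are independent of $u$, and the expected number of $t$-subsets of $\Lambda\cap\Lambda'$ is at most $J^t(\ell/J)^{2t}$. The expectation in (S4) is thus at most $4\sum_{t\ge1}(3\ell^2/J)^t$. This is $o(1)$, because $\ell^2/J\asymp n^{3\beta+2\varepsilon+\alpha-1}$.

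All four conditions hold for a small $c>0$, and Lemmas \ref{lem:trip} and \ref{lem:ld} complete the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:equal}}\label{sec:proofequal}
\begin{proof}
Choose $\tau_0\in(2,\tau)$ that still satisfies \eqref{equ:tau}, and then a sufficiently small $\varepsilon>0$. Use the hypergraph model with
\[
K=\lceil(n/r)^{1/(\tau_0-1)}\rceil,\quad N=\lceil K^{\tau_0}\rceil,\quad \ell=\lceil K^{\tau_0+\varepsilon}\rceil,\quad J=N^{\tau_0+3\varepsilon}.
\]
Then $M\asymp N^{\nu}$, where $\nu=(\alpha-1/\tau_0)/(1-\alpha)$ exceeds both $1/(d-2)$ and $(\tau_0-1)/d$. Write $x=d-\tau_0>0$. For large $n$,
\[
p_1:=\ell/K^d\le2K^{-(x-\varepsilon)},\qquad 1/p\le2K^{\tau_0(x-3\varepsilon)} .
\]

\emph{The conditioning event.} A \emph{vertex} is a cloud in one of the modes. Let $v(E)$ be the number of vertices used by a set $E$ of slots. Choose $c>0$ so small that $\Gamma:=(2d^2n^c)^d$ satisfies $\Gamma^2\le K^{\varepsilon/2}$.

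Let $t\le2n^c$. With $N'$ clouds per mode, the number of $t$-sets of slots with $v$ vertices is at most $(dN')^v(v^d)^t\le(N')^v\Gamma^t$. There are at most $dt\le\Gamma^t$ possible values of $v$.

Call $E$ \emph{dense} if $v(E)<(x-2\varepsilon)|E|$. Given $S_1,\dots,S_d$, a fixed $t$-set lies in $\Lambda$ with probability at most $p_1^t$. Taking $N'=K$, the probability that $\Lambda$ contains a dense set of size at most $2n^c$ is at most
\[
\sum_{t\ge1}\big(\Gamma^2K^{x-2\varepsilon}p_1\big)^t\le\sum_{t\ge1}(2K^{-\varepsilon/2})^t=o(1).
\]
We condition the hidden variable on the absence of such sets. Afterwards, a set $E$ of size $t\le2n^c$ lies in $\Lambda$ with probability zero if it is dense, and with probability at most $2(K/N)^{v(E)}p_1^t$ otherwise.

\emph{(S1) and (S3).} The planted slots use at most $KM\le n/K^{\tau_0-1}\le r$ coordinates per mode. Take $\sigma^2=M^{-d}$. Since $\ell\ge N$ and $n\asymp NM$,
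\[
\sigma^2n^2/\ell=O\big(N^{1-\nu(d-2)}\big),\qquad \sigma^2J/\ell=O\big(N^{\tau_0-1+3\varepsilon-\nu d}\big).
\]
Both exponents are negative.

\emph{(S2).} By Chernoff's bound, at most $2J$ slots outside $\Lambda$ are active, with probability $1-o(1)$. For sets $F_j$ as in \eqref{equ:sets}, the sum in (S2) is the number $Z$ of active slots in $(F_1\times\cdots\times F_d)\setminus\Lambda$. Given the hidden variable, $Z$ is binomial with mean at most $\bar\mu=3^dJ(r/n)^\tau$. Thus $\E e^Z\le e^{2\bar\mu}$ and $\Pr(Z>2\bar\mu+dN)\le e^{-dN}$. A union bound over the at most $2^{dN}$ choices of sets gives $Z\le2\bar\mu+dN$ for all of them, with probability $1-o(1)$. Finally,
\[
\bar\mu/\ell\asymp K^{-(\tau-\tau_0)(\tau_0-1)+(3\tau_0-1)\varepsilon},\qquad N/\ell\asymp K^{-\varepsilon},
\]
and both ratios are polynomially small.

\emph{(S4).} Here $\varphi_a$ is $1/p$ times the indicator that $a$ is active. The covariance is $(1-p)/p$, so we take $u=1/p$. Count sets as above, now with $N'=N$. The sets of size $t$ contribute at most
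\[
4\,\Gamma^{2t}\max_{v\ge(x-2\varepsilon)t}\Big(\frac{K^2}N\Big)^v\Big(\frac{3p_1^2}p\Big)^t .
\]
We have $K^2/N\le K^{2-\tau_0}\le1$, so we may replace $v$ by $(x-2\varepsilon)t$. The resulting exponent of $K$, per slot, is
\[
(2-\tau_0)(x-2\varepsilon)-2(x-\varepsilon)+\tau_0(x-3\varepsilon)=-(2+\tau_0)\varepsilon .
\]
The contribution is therefore at most $4(24K^{-3\varepsilon})^t$, and the sum over $t\ge1$ is $o(1)$. After decreasing $c$ if necessary, Lemmas \ref{lem:trip} and \ref{lem:ld} prove the main claim.

For (i), at $\tau=2$ the inequality \eqref{equ:tau} is equivalent to $\alpha>d/(2d-2)$, so it holds for $\tau$ slightly above $2$. For (ii), take $\tau=2/\alpha\in(2,d)$. The left side of \eqref{equ:tau} exceeds $\alpha/2$, both terms on the right are below $\alpha/2$, and $n^d(r/n)^\tau\ge n^{d-2/\alpha}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
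Write $\Delta=\T{T}-\T{X}^k$ and $\T{G}=\A^*(\by-\A(\T{X}^k))=\Delta+\T{E}$. Put $\delta=\delta_{2\bR}$, $\chi=\chi(\bR)$ and $\xi=\delta\|\Delta\|_F+\sqrt{1+\delta}\,\|\mathbf{e}\|_2$. A tensor $\T{W}$ of rank at most $\bR$ lies together with $\Delta$ in a product subspace of dimensions at most $2\bR$. The compression of $\A^*\A-\mathscr{I}$ to that subspace has norm at most $\delta$, so
\begin{equation}\label{equ:noise}
|\ip{\T{W},\T{E}}|\le\xi\|\T{W}\|_F .
\end{equation}

Let $\Pi_j$ be the product of the first $j$ mode projections made by $\ST_{\bR}$ on $\T{G}$, with $\Pi_0=\mathscr{I}$ and $\Pi=\Pi_d$. Step $j$ keeps at least a fraction $R_j/n$ of the squared norm. If $R_j=n$, it discards nothing. Otherwise the discarded part satisfies
\[
\big\|\mathscr{M}_j(\Pi_{j-1}\T{G}-\Pi_j\T{G})\big\|_2^2\le\frac{\|\Pi_j\T{G}\|_F^2}{R_j}\le\frac{n^{d-j}}{R_j\cdots R_d}\|\Pi\T{G}\|_F^2 .
\]

The tensor $\T{W}=\Delta-\Pi\Delta$ has rank at most $4\br$, so $\mathscr{M}_j(\T{W})$ has nuclear norm at most $2\sqrt{r_j}\,\|\T{W}\|_F$. It is orthogonal to the range of $\Pi$. Telescoping $\T{G}-\Pi\T{G}$ over the modes and using \eqref{equ:noise}, we get
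\[
\|\T{W}\|_F^2=\ip{\T{W},\T{G}-\Pi\T{G}}-\ip{\T{W},\T{E}}\le\big(2\chi\|\Pi\T{G}\|_F+\xi\big)\|\T{W}\|_F .
\]
By \eqref{equ:noise} again, $\|\Pi\T{E}\|_F\le\xi$, and so $\|\Pi\T{G}\|_F\le\|\Delta\|_F+\xi$. It follows that
\[
\|\Delta-\Pi\T{G}\|_F\le\|\T{W}\|_F+\xi\le2\chi\|\Delta\|_F+(2+2\chi)\xi .
\]
The left side is the distance from $\T{X}^k+\ST_{\bR}(\T{G})$ to $\T{T}$. The final truncation in \eqref{equ:alg} multiplies this distance by at most $1+\sqrt d$. With the assumed bounds on $\chi$ and $\delta$,
\[
\|\T{X}^{k+1}-\T{T}\|_F\le\tfrac12\|\T{X}^k-\T{T}\|_F+\tfrac52(1+\sqrt d)\|\mathbf{e}\|_2 .
\]
Induction on $k$ gives the claim.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BKW} A.~S. Bandeira, D.~Kunisky, and A.~S. Wein, \emph{Computational hardness of certifying bounds on constrained PCA problems}, ITCS, 2020.
\bibitem{BHJK} R.-D. Buhai, J.-T. Hsieh, A.~Jain, and P.~K. Kothari, \emph{The quasi-polynomial low-degree conjecture is false}, FOCS, 2025.
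\bibitem{CDM} E.~Chlamt\'a\v{c}, M.~Dinitz, and Y.~Makarychev, \emph{Minimizing the union: Tight approximations for small set bipartite vertex expansion}, SODA, 2017.
\bibitem{DMW} A.~Dhawan, C.~Mao, and A.~S. Wein, \emph{Detection of dense subhypergraphs by low-degree polynomials}, arXiv:2304.08135, 2023.
\bibitem{DKWB} Y.~Ding, D.~Kunisky, A.~S. Wein, and A.~S. Bandeira, \emph{The average-case time complexity of certifying the restricted isometry property}, IEEE Trans. Inform. Theory, 67 (2021).
\bibitem{GF} J.~H. de~M. Goulart and G.~Favier, \emph{Low-rank tensor recovery using sequentially optimal modal projections in iterative hard thresholding (SeMPIHT)}, SIAM J. Sci. Comput., 39 (2017).
\bibitem{HM} M.~Hardt and A.~Moitra, \emph{Algorithms and hardness for robust subspace recovery}, COLT, 2013.
\bibitem{HIS} C.~Hegde, P.~Indyk, and L.~Schmidt, \emph{Approximation algorithms for model-based compressive sensing}, IEEE Trans. Inform. Theory, 61 (2015).
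\bibitem{Hoeffding} W.~Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc., 58 (1963).
\bibitem{INPR} M.~A. Iwen, D.~Needell, M.~Perlmutter, and E.~Rebrova, \emph{Modewise operators, the tensor restricted isometry property, and low-rank tensor recovery}, arXiv:2109.10454, 2021.
\bibitem{JMD} P.~Jain, R.~Meka, and I.~S. Dhillon, \emph{Guaranteed rank minimization via singular value projection}, NIPS, 2010.
\bibitem{KB} T.~G. Kolda and B.~W. Bader, \emph{Tensor decompositions and applications}, SIAM Rev., 51 (2009).
\bibitem{KWB} D.~Kunisky, A.~S. Wein, and A.~S. Bandeira, \emph{Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio}, arXiv:1907.11636, 2019.
\bibitem{LMPV} C.~Liaw, A.~Mehrabian, Y.~Plan, and R.~Vershynin, \emph{A simple tool for bounding the deviation of random matrices on geometric sets}, in Geometric Aspects of Functional Analysis, Springer, 2017.
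\bibitem{LZ} Y.~Luo and A.~R. Zhang, \emph{Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap and their interplay}, Ann. Statist., 52 (2024).
\bibitem{MHWG} C.~Mu, B.~Huang, J.~Wright, and D.~Goldfarb, \emph{Square deal: Lower bounds and improved relaxations for tensor recovery}, ICML, 2014.
\bibitem{RSS} H.~Rauhut, R.~Schneider, and \v{Z}.~Stojanac, \emph{Low rank tensor recovery via iterative hard thresholding}, Linear Algebra Appl., 523 (2017).
\bibitem{RV} M.~Rudelson and R.~Vershynin, \emph{Hanson--Wright inequality and sub-gaussian concentration}, Electron. Commun. Probab., 18 (2013).
\bibitem{VVM} N.~Vannieuwenhoven, R.~Vandebril, and K.~Meerbergen, \emph{A new truncation strategy for the higher-order singular value decomposition}, SIAM J. Sci. Comput., 34 (2012).
\bibitem{ZSWB} I.~Zadik, M.~J. Song, A.~S. Wein, and J.~Bruna, \emph{Lattice-based methods surpass sum-of-squares in clustering}, COLT, 2022.
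\bibitem{ZZZ} Y.~Zhang, Y.-N. Zhu, and X.~Zhang, \emph{A single-mode quasi Riemannian gradient descent algorithm for low-rank tensor recovery}, arXiv:2401.15925, 2024.
\bibitem{ZhouZhang} Y.~Zhou and F.~Zhang, \emph{Guaranteed low-rank tensor recovery from modewise measurements via normalized block-weighted Riemannian gradient descent}, arXiv:2609.24679, 2026.
\end{thebibliography}
\end{document}
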